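# The Exact Convergence Factor and Error Floor of Federated Learning over Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the best possible convergence of federated learning (FL) over an uplink with packet errors is studied. The setting is that of Chen, Yang, Saad, Yin, Poor, and Cui: the global loss is smooth and strongly convex with condition number $\kappa$, and the sample gradients obey a growth condition. Their theorem gives an unaccelerated rate and an error floor that grows at least linearly with the fraction of lost data, provided that this fraction is small. We replace it with an exact minimax characterization. When every user can be reached, there is no floor, and the optimal convergence factor per round is the root $A$ of $(1-1/\sqrt\kappa)^2\min\mathbb E(A^{-\tau})=1$. Here $\tau$ is the time needed to receive one packet from every user, and the minimum is over resource allocation policies. The converse covers randomized schemes with unlimited memory and packet size. When some users cannot be reached, the exact floor and the exact threshold for learning are derived, and neither depends on the error rates of the other users. Finally, the exact factor is also found when users perform adaptive local computation.

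## I. Introduction

In FL, a base station (BS) trains a model on data that stay on the users' devices. Over a wireless network, only some users receive a resource block (RB), and some of their packets are lost. Chen et al. [1, Theorem 1] bounded the resulting training loss by a geometrically decaying term plus an error floor, and they allocated RBs so as to minimize that floor. An upper bound for one algorithm, however, does not show which part of the loss is forced by the network. We answer that question under the assumptions of [1].

### A. Related Works

The analysis in [1] builds on the inexact gradient recursion of [2], and bounds of the same form remain in use [3]. Other works remove the floor by changing the algorithm. Reweighting [4] and the reuse of stale updates [5] give sublinear convergence to the optimum, and the method of [6] converges linearly under random participation. These results assume that every local loss is smooth, which [1] does not, and they do not identify an optimal convergence factor.

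Known converses for such problems are tight up to constants. The works [7] and [8] found the order of the error floor under adversarial dropouts and Byzantine users, respectively, with an averaged growth condition. The closest converse in spirit is Tyurin's [9]. It assumes smoothness of the global loss only, and it shows that a method that waits for every worker is optimal, up to a constant factor in time, among zero-respecting methods for nonconvex problems.

Exact factors are known for centralized optimization. The triple momentum method [10] and the information-theoretic exact method (ITEM) [11] achieve the factor $(1-1/\sqrt\kappa)^2$ per gradient, and Drori and Taylor [12] proved that no deterministic method does better. We know of no earlier exact factor for the lossy multiuser model of [1].

### B. Contributions

Our main result is an exact form of [1, Theorem 1]. The contributions are as follows.

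- When all users can be reached, we determine the optimal convergence factor jointly over learning algorithms and RB allocation policies. The result holds for every condition number and every packet error law.
- When some users cannot be reached, we determine the minimax floor, including its constant, and the threshold at which learning becomes impossible.
- We determine the optimal factor when users may also take adaptive local steps.

The optimal schemes are simple combinations of known tools. The main new work is the converse, which splits a hard loss among the users so that no part of it is useful until all of them have reported. It draws on the hard function of [12], nested hard instances [13], random hidden directions [14], zero-sum masks from private optimization [15], and the likelihood ratio bound of the Laplace mechanism [16].

Section II gives the model, and Section III states the convergence results. Section IV treats RB allocation, Section V gives examples, and Section VI concludes. The longer proofs are in the Appendix.

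## II. System Model and Problem Formulation

### A. Machine Learning Model

A BS serves a set $\mathcal U=\{1,\dots,U\}$ of users. User $i$ holds $K_i$ samples with differentiable losses $f_{ik}:\mathbb R^D\to\mathbb R$. Let
$$p_i=\frac{K_i}{\sum_jK_j},\qquad F_i=\frac1{K_i}\sum_kf_{ik},\qquad F=\sum_ip_iF_i .$$
The initial model is $0$, and $g^*$ denotes the minimizer of $F$. Fix $0<\mu<L$, $\zeta_1>0$, $\zeta_2\ge1$, and $\Delta>0$, and put $\kappa=L/\mu$. A learning task is *admissible* if $F$ is twice continuously differentiable, $F(0)-F(g^*)\le\Delta$, and, for all $g$, $i$, and $k$,
$$\mu I\preceq\nabla^2F(g)\preceq LI,\tag{1}$$
$$\|\nabla f_{ik}(g)\|^2\le\zeta_1+\zeta_2\|\nabla F(g)\|^2.\tag{2}$$

These are the assumptions of [1], where (2) is written at the iterates. To compare different algorithms we impose it everywhere, which forces $\zeta_2\ge1$. Our upper bounds use (2) only at the broadcast models.

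### B. Transmission Model and Packet Errors

Let $\mathcal A$ be a finite set of allocations of RBs and powers that meet the delay and energy constraints. If the BS uses $a\in\mathcal A$ in a round, the set $\mathcal C$ of correctly received users has a known law $\pi_a$, independently of the past and of the task. The downlink is error-free.

The *fixed allocation* of [1] is the case in which $|\mathcal A|=1$ and the packets are lost independently with probabilities $q_i$. We set $q_i=1$ for an unselected user and write $\bar q=\sum_ip_iq_i$.

A user is *reachable* if some allocation delivers its packet with positive probability. Let $\mathcal U_0\neq\emptyset$ be the set of reachable users, and let
$$d=\sum_{i\notin\mathcal U_0}p_i$$
be the fraction of the data that cannot be reached. Under a fixed allocation, $d\le\bar q$.

### C. Problem Formulation

Fix an integer $Q\ge2$. In each round of a *scheme*, the BS chooses an allocation and up to $Q$ query points for each user. Each user evaluates its sample losses and their gradients at its points. If its packet is received, the BS learns all evaluations that this user has made so far. After $T$ rounds, the BS outputs a model $\hat g_T$. All decisions may be randomized and may use everything that the BS knows.

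This class contains the algorithm of [1], as well as its variants with reweighting, stale gradients, momentum, or retransmission. We study the minimax training loss
$$\mathcal E_T=\sup_D\ \inf_{\text{schemes}}\ \sup_{\text{admissible tasks}}\mathbb E\big(F(\hat g_T)-F(g^*)\big).$$

In a scheme *with local computation*, each user instead chooses its $Q$ points one after another, using its own evaluations and everything that the BS knew at the start of the round. The corresponding minimax loss is $\mathcal E_T^{\rm loc}\le\mathcal E_T$.

## III. Analysis of the FL Convergence Rate

For $0\le\omega<1/\zeta_2$, define
$$\alpha(\omega)=1-\frac{1-\zeta_2\omega}{\kappa},\qquad\Gamma(\omega)=\frac{\zeta_1\omega}{2\mu(1-\zeta_2\omega)} .$$
In this notation, [1, Theorem 1] states that, if $4\zeta_2\bar q<1$, the model after $T$ updates satisfies
$$\mathbb E\big(F(g_T)-F(g^*)\big)\le\alpha(\omega)^T\Delta+\big(1-\alpha(\omega)^T\big)\Gamma(\omega)\tag{3}$$
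with $\omega=4\bar q$.

To state our result, we divide time into *epochs*. A *pending set* $\mathcal S$ starts at $\mathcal U_0$. After a round with received set $\mathcal C$, it becomes $\mathcal S'=\mathcal S\setminus\mathcal C$ if this set is nonempty. Otherwise the epoch ends, and $\mathcal S'=\mathcal U_0$. Let $\tau$ be the length of the first epoch, and let $N_T$ be the number of epochs completed in $T$ rounds.

A *policy* chooses allocations from past receptions. For $\rho\in(0,1)$, the least value of $\mathbb E(\rho^{N_t})$ from the pending set $\mathcal S$ is given by
$$W_0=1,\qquad W_{t+1}(\mathcal S)=\min_{a\in\mathcal A}\sum_{\mathcal C}\pi_a(\mathcal C)\,\rho^{\mathbf 1\{\mathcal S\subseteq\mathcal C\}}\,W_t(\mathcal S').\tag{4}$$

**Lemma 1.** *For each $\rho\in(0,1)$, the equation*
$$\rho\,\min_{\text{policies}}\mathbb E\big(A^{-\tau}\big)=1\tag{5}$$
*has a unique root $A(\rho)\in(0,1)$. Moreover, $W_T(\mathcal U_0)^{1/T}\to A(\rho)$, and a policy that depends only on the pending set achieves $\mathbb E(\rho^{N_T})\le A(\rho)^T/\rho$ for all $T$.*

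*Proof.* See Appendix A. ∎

**Theorem 1.** *Let $\rho_*=(1-1/\sqrt\kappa)^2$.*

*(i) If $d=0$, then*
$$\mathcal E_T\le\frac{\kappa^2\Delta}{\rho_*}A(\rho_*)^T\ \text{ for all }T,\qquad\text{and}\qquad\lim_{T\to\infty}\mathcal E_T^{1/T}=A(\rho_*).$$

*(ii) If $d>0$ and $\zeta_2d^2<1$, then, with $\rho_d=\alpha(d^2)$ and for all $T$,*
$$\min\{\Delta,\Gamma(d^2)\}\le\mathcal E_T\le\min\Big\{\Delta,\ \Gamma(d^2)+\frac{\Delta}{\rho_d}A(\rho_d)^T\Big\}.$$

*(iii) If $\zeta_2d^2\ge1$, then $\mathcal E_T=\Delta$ for all $T$.*

*Proof.* See Appendix B for the upper bounds and Appendices C and D for the lower bounds. ∎

Theorem 1 improves (3) in three ways. First, the condition $4\zeta_2\bar q<1$ becomes $\zeta_2d^2<1$, which part (iii) shows to be necessary. Second, the floor $\Gamma(4\bar q)$ becomes the optimal floor $\Gamma(d^2)$. This is zero if $d=0$. If $d>0$ and (3) applies, it is smaller by a factor of at least $4\bar q/d^2\ge4/d>16$. Third, when $d=0$, the convergence factor is accelerated and exact.

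Part (i) is a separation result: it is optimal to run the best centralized method on top of the best policy for collecting one packet from every user. In particular, the optimal factor does not depend on $K_i$, $\zeta_1$, $\zeta_2$, or $Q$. For a fixed allocation, it solves an explicit equation.

**Proposition 1.** *Consider a fixed allocation with $d=0$, and put $q_{\mathcal J}=\prod_{i\in\mathcal J}q_i$. Then $A(\rho)$ is the unique root in $(\max_iq_i,1)$ of*
$$\rho\sum_{\emptyset\ne\mathcal J\subseteq\mathcal U}(-1)^{|\mathcal J|+1}\frac{1-q_{\mathcal J}}{A-q_{\mathcal J}}=1.\tag{6}$$
*If all $q_i$ equal $q\in(0,1)$, then*
$$\ln\frac1{A(\rho)}\le\frac{\ln(1/\rho)\,\ln(1/q)}{\ln(U+1)} .$$

*Proof.* The time $\tau$ is the maximum of independent geometric variables $\tau_i$. The minimum of the $\tau_i$ over $\mathcal J$ is geometric with failure probability $q_{\mathcal J}$, so inclusion–exclusion turns (5) into (6).

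Jensen's inequality in (5) gives $\ln(1/A)\le\ln(1/\rho)/\mathbb E(\tau)$. With equal error rates, each $\tau_i$ is the ceiling of an exponential variable of rate $\ln(1/q)$. Hence $\mathbb E(\tau)\ln(1/q)\ge\sum_{i\le U}1/i\ge\ln(U+1)$. ∎

Thus, under (1) and (2), no scheme avoids the logarithmic slowdown caused by the last packet of an epoch. For short horizons it can still be better not to wait. The next observation improves (3) at every $T\ge1$ while updating the model in every round. It uses unnormalized aggregation, as in [7].

**Proposition 2.** *Under a fixed allocation, let $\omega_1=\bar q^2+\sum_ip_i^2q_i(1-q_i)$. Then $\omega_1\le\bar q$. If $\zeta_2\omega_1<1$, the update $g_{t+1}=g_t-\frac1L\sum_{i\in\mathcal C}p_i\nabla F_i(g_t)$ satisfies (3) with $\omega=\omega_1$.*

*Proof.* See Appendix B. ∎

Local computation creates one new possibility. A user who is the only pending user can complete the global gradient itself, compute the next query point, and report on that point in the same packet. For $d=0$ and $U\ge2$, we therefore define the *local reset rule*: if an epoch ends from $\mathcal S=\{i\}$, then $\mathcal S'=\mathcal U\setminus\{i\}$. All other transitions are unchanged. Let $W_T^{\rm loc}$ be given by (4) with this rule and $\rho=\rho_*$.

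**Theorem 2.** *If $d=0$ and $U\ge2$, then the following limits exist and are equal:*
$$\lim_{T\to\infty}\big(\mathcal E_T^{\rm loc}\big)^{1/T}=\lim_{T\to\infty}\Big(\max_{\mathcal S\ne\emptyset}W_T^{\rm loc}(\mathcal S)\Big)^{1/T}.$$
*Parts (ii) and (iii) of Theorem 1 hold for $\mathcal E_T^{\rm loc}$ without change.*

*Proof.* See Appendices B–D. ∎

For a fixed allocation, (4) is linear, and the limit is its spectral radius. On error-free links it equals $\rho_*$, so local steps do not improve the factor. With two users of error rate $q\in(0,1)$, it equals $q+(1-q)\rho_*$, which is strictly smaller than $A(\rho_*)$.

## IV. Optimization of FL Training Loss

### A. Fixed Resource Block Allocation

Let $q_{i,n}<1$ be the error rate of user $i$ on a feasible RB $n$. The allocation in [1] is a maximum-weight matching with weights $K_i(1-q_{i,n})$. By Theorem 1, the limiting minimax loss is a nondecreasing function of $d$ alone. It is therefore minimized by the matching with weights $K_i$. If all users can be served at once, the best fixed allocation is the one with the smallest root of (6) at $\rho=\rho_*$.

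### B. Adaptive Resource Block Allocation

If RBs can be reassigned between rounds, then $d=0$ as soon as every user has a feasible RB. The optimal policy follows from a risk-sensitive dynamic program in the sense of [17]. Put $u_A(\emptyset)=1$ and, for nonempty $\mathcal S\subseteq\mathcal U_0$,
$$u_A(\mathcal S)=\min_a\frac{\sum_{\mathcal C:\,\mathcal C\cap\mathcal S\ne\emptyset}\pi_a(\mathcal C)\,u_A(\mathcal S\setminus\mathcal C)}{A-\pi_a(\mathcal C\cap\mathcal S=\emptyset)},\tag{7}$$
where $a$ ranges over the allocations with a positive denominator. Appendix A shows that $A(\rho)$ solves $\rho\,u_A(\mathcal U_0)=1$.

**Algorithm 1.** Take $\rho=\rho_*$ if $d=0$, and $\rho=\rho_d$ otherwise. Start from $y=0$ and $\mathcal S=\mathcal U_0$.

1. In each round, broadcast $y$ and use an allocation that attains (7) at $A=A(\rho)$.
2. Store the received local models $y-\frac1L\nabla F_i(y)$, and update the pending set.
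3. When an epoch ends, recover $\sum_{i\in\mathcal U_0}p_i\nabla F_i(y)$. If $d=0$, pass this vector to ITEM and let $y$ be its next query point. If $d>0$, subtract $1/L$ times this vector from $y$.
4. After round $T$, output the latest estimate of ITEM if $d=0$, and $y$ otherwise.

### C. Implementation and Complexity

In Algorithm 1, a user computes and sends the same kind of packet as in [1], so the delay and energy per round do not increase. The difference is that the BS holds its broadcast model fixed during an epoch.

The recursion (7) is solved offline and has $2^{|\mathcal U_0|}$ states. For large networks, any simpler policy can be restarted in each epoch. If it satisfies $\rho\,\mathbb E(A^{-\tau})\le1$ for some $A<1$, the upper bounds of Theorem 1 hold with that $A$. Indeed, if $t_k$ is the last round of epoch $k$, then $\rho^kA^{-t_k}$ is a supermartingale, and stopping it at $k=N_T+1$ gives $\mathbb E(\rho^{N_T})\le A^T/\rho$.

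## V. Numerical Examples

The following values are evaluations of the formulas above. We take 15 users with equal amounts of data, $\kappa=100$, $\zeta_2=2$, and an error rate of $0.05$ for each selected user.

| Fixed allocation | Theorem 1 of [1] | Theorem 1 above |
|---|---|---|
| 15 users selected | factor $0.994$, floor $\zeta_1/(6\mu)$ | optimal factor $\approx0.876$, no floor |
| 12 users selected | no convergence guarantee, since $4\zeta_2\bar q=1.92$ | optimal floor $\min\{\Delta,\zeta_1/(46\mu)\}$ |

## VI. Conclusion

We have found the exact convergence factor of wireless FL when all users are reachable, and the exact floor when some are not. Packet errors affect only the speed of learning, while unreachable data determine its limit.

Two limits of these results should be noted. The factor $A(\rho_d)$ at which a positive floor is approached is not claimed to be optimal. The converse for $d=0$ concerns the exponent as $T\to\infty$, and it uses high-dimensional local losses that may be nonconvex and have large curvature. The assumptions of [1] allow such losses, but stronger assumptions on each local loss may permit faster convergence.

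## Appendix

### A. Proof of Lemma 1

Let $q_*=\max_{i\in\mathcal U_0}\min_a\pi_a(i\notin\mathcal C)<1$. For $A\in(q_*,1]$ and each nonempty $\mathcal S$, some denominator in (7) is positive. Induction on $|\mathcal S|$ shows that $u_A(\mathcal S)$ is finite, at least 1, and continuous in $A$, and that $u_1=1$. Rearranging (7) gives
$$A\,u_A(\mathcal S)=\min_a\sum_{\mathcal C}\pi_a(\mathcal C)\,u_A(\mathcal S\setminus\mathcal C).\tag{8}$$
The minimum may be taken over all of $\mathcal A$, because an allocation with a nonpositive denominator gives at least the left side.

Let $q_*<A<1$, and let $\mathcal P_t$ be the set of reachable users not received in the first $t$ rounds. By (8), $A^{-\min(t,\tau)}u_A(\mathcal P_t)$ is a submartingale under every policy. Dominated convergence gives $u_A(\mathcal U_0)\le\mathbb E(A^{-\tau})$ whenever the right side is finite. Under the policy that attains (7), the process is a martingale, and $u_A\ge1$ gives the reverse inequality. Hence $u_A(\mathcal U_0)=\min\mathbb E(A^{-\tau})$.

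Every policy has $\Pr(\tau>t)\ge q_*^t$. The minimum is therefore infinite for $A\le q_*$ and at least $(1-q_*)/(A-q_*)$ for $A>q_*$. On $(q_*,1)$ it is continuous, and it decreases strictly from $\infty$ to 1 because $\tau\ge1$. Thus (5) has a unique root.

At the root, $u_A(\emptyset)=\rho\,u_A(\mathcal U_0)$. Equation (8) then says that the monotone, positively homogeneous map in (4) sends $u_A$ to $Au_A$. Since $u_A/\max u_A\le W_0\le u_A$, we obtain
$$A^Tu_A/\max u_A\le W_T\le A^Tu_A .$$
Finally, let $\mathcal S_T$ be the pending set after $T$ rounds. Under the policy that attains (7),
$$\mathbb E(\rho^{N_T})\le\mathbb E\big(\rho^{N_T}u_A(\mathcal S_T)\big)=A^Tu_A(\mathcal U_0)=A^T/\rho .\qquad∎$$

### B. Proofs of the Upper Bounds

*Theorem 1(i).* By [11, Theorem 3], if (1) holds, the estimate $z_N$ of ITEM after $N\ge1$ sequential gradient evaluations satisfies
$$\|z_N-g^*\|^2\le\frac{\rho_*^N}{\rho_*^N+1/\kappa}\,\|z_0-g^*\|^2 .$$
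With $z_0=0$, (1) gives $F(z_N)-F(g^*)\le\kappa^2\Delta\rho_*^N$, which is also true for $N=0$. Algorithm 1 supplies one exact gradient per epoch. Take $N=N_T$ and apply Lemma 1.

*Theorem 1(ii), (iii), and Proposition 2.* Let $g^+=g-\frac1L\sum_{i\in\mathcal J}p_i\nabla F_i(g)$ and $m=\sum_{i\notin\mathcal J}p_i$. By (2), the gradient error $o=\sum_{i\notin\mathcal J}p_i\nabla F_i(g)$ satisfies $\|o\|^2\le m^2(\zeta_1+\zeta_2\|\nabla F(g)\|^2)$. As in [2], smoothness gives
$$F(g^+)\le F(g)-\frac{\|\nabla F(g)\|^2-\|o\|^2}{2L}.$$
Suppose that $\mathcal J$ is independent of $g$ and that $\omega=\mathbb E(m^2)<1/\zeta_2$. Using $\|\nabla F(g)\|^2\ge2\mu(F(g)-F(g^*))$, we obtain
$$\mathbb E\big(F(g^+)-F(g^*)\big)\le\alpha(\omega)\,\mathbb E\big(F(g)-F(g^*)\big)+\big(1-\alpha(\omega)\big)\Gamma(\omega).$$

For $\mathcal J=\mathcal C$, we have $\mathbb E(m^2)=\omega_1\le\mathbb E(m)=\bar q$, and iterating proves Proposition 2. For $\mathcal J=\mathcal U_0$, the step is deterministic and $\omega=d^2$. The gap of Algorithm 1 is then at most $\Gamma(d^2)+\Delta\rho_d^{N_T}$, and Lemma 1 applies. The output $0$ always gives $\mathcal E_T\le\Delta$.

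*Theorem 2.* Run ITEM as before. When only user $i$ is pending, it obtains from the BS the state of ITEM and the other users' gradients. It evaluates its own gradient, computes the next query point, evaluates its gradient there, and sends both gradients. This realizes the local reset rule. The policy that attains (4) then gives $\mathcal E_T^{\rm loc}\le\kappa^2\Delta\,W_T^{\rm loc}(\mathcal U)$.

Since the map in (4) is monotone and homogeneous, $\max_{\mathcal S}W_T^{\rm loc}(\mathcal S)$ is submultiplicative in $T$. Its $T$th root therefore converges. ∎

### C. Proof of the Lower Bound for $d>0$

In both lower bounds, all samples of user $i$ have the same loss $F_i$. We use two elementary tools.

First, fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[3,\infty)$, and put $\chi(x)=\chi_0(\|x\|^2/B^2)$. Then $\chi=1$ for $\|x\|\le B$, and its support lies in $\|x\|<2B$. Its gradient is $O(1/B)$ and its Hessian is $O(1/B^2)$ in operator norm, uniformly in $D$. Hence, if $h(0)=0$ and $\|\nabla h\|\le G$, the product rule gives
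$$\|\nabla^2(\chi h)-\chi\nabla^2h\|\le C_0G/B\tag{9}$$
with an absolute constant $C_0$.

Second, let $v$ be a unit vector with $m$ nonzero entries in fixed positions, equal to independent uniform signs divided by $\sqrt m$. For $\|x\|<2B$, Hoeffding's inequality gives
$$\Pr\big(|\langle v,x\rangle|\ge\delta\big)\le2e^{-m\delta^2/(8B^2)}.\tag{10}$$

**The task.** Fix $\mu'\in(\mu,L)$ and $r>0$ such that
$$\mu'r^2/2\le\Delta,\qquad\mu'^2r^2(d^{-2}-\zeta_2)<\zeta_1.\tag{11}$$
Draw $v$ as above with $m=D$, and set
$$F(x)=\mu'\Big(\tfrac12\|x\|^2-r\chi(x)\langle v,x\rangle\Big).$$
By (9), condition (1) holds for a large $B>r$ that does not depend on $D$. Then $g^*=rv$, $F(g^*)=-\mu'r^2/2$, and $F(0)=0$.

Let $\vartheta$ be smooth, with $0\le\vartheta'\le1$, $\vartheta(t)=t$ for $|t|\le\delta$, and $\vartheta'(t)=0$ for $|t|\ge2\delta$. Put $\psi(x)=\mu'r\chi(x)\vartheta(\langle v,x\rangle)$. Give every reachable user the loss $F+\psi$, and every other user the loss $F-\frac{1-d}{d}\psi$. The weighted average is $F$.

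We check (2) for small $\delta$, with all implied constants independent of $D$.

- If $\|x\|\ge2B$, then $\nabla F_i=\nabla F$.
- If $\|x\|<2B$ and $|\langle v,x\rangle|\ge2\delta$, then $\nabla\psi=O(\delta)$, so $\|\nabla F_i\|^2\le\|\nabla F\|^2+O(\delta)$.
- Otherwise, put $x^\perp=x-\langle v,x\rangle v$. Then $\nabla F=\mu'(x^\perp-r\chi v)+O(\delta)$ and $\nabla F_i=\mu'(x^\perp-\lambda r\chi v)+O(\delta)$, where $\lambda$ is $1-\vartheta'$ or $1+\frac{1-d}d\vartheta'$. Since $0\le\lambda\le1/d$ and $\zeta_2\ge1$,
$$\|\nabla F_i\|^2-\zeta_2\|\nabla F\|^2\le\mu'^2r^2\chi^2(d^{-2}-\zeta_2)+O(\delta).$$

By (11) and $\zeta_1>0$, the task is admissible for all small $\delta$.

**The error.** Near any point with $|\langle v,x\rangle|<\delta$ or $\|x\|\ge2B$, each reachable loss equals $\frac{\mu'}2\|x\|^2$. Run any scheme, with or without local computation, on this quadratic. Its output and the queries of the reachable users are independent of $v$. By (10), all of these points lie in the region just described, with probability tending to 1 as $D\to\infty$.

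On that event the true task produces the same output, and $F(\hat g_T)\ge-\mu'r\delta$. Hence $\mathcal E_T^{\rm loc}\ge\mu'r^2/2-\mu'r\delta$. Let $\delta\to0$, take the supremum over $r$ in (11), and let $\mu'\to\mu$. The result is $\min\{\Delta,\Gamma(d^2)\}$ if $\zeta_2d^2<1$, and $\Delta$ otherwise. ∎

### D. Proof of the Lower Bound for $d=0$

We treat both classes of schemes together, with $\rho=\rho_*$. For local computation, the pending set and $W_T$ follow the local reset rule. Here the pending set is only a bookkeeping device, and it may start from any nonempty $\mathcal S_0$.

We prove that, for each $\lambda\in(0,1)$, there are $D$ and $C>0$ such that, for every $T$, every $\mathcal S_0$, and every scheme, some admissible task satisfies
$$\mathbb E\big(F(\hat g_T)-F(g^*)\big)\ge C\lambda^TW_T(\mathcal S_0).\tag{12}$$
Together with Lemma 1 and Appendix B, this gives the limits in Theorems 1 and 2.

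Fix an integer $n\ge2$ and numbers $\mu<\mu'<L'<L$. Put $c=\sqrt{L'/\mu'}$ and $\ell=c^2-1$. Fix $0<\beta<1-1/c$, and put $G=c/\sqrt{1-\beta^2}$. Note that $\beta^2<\rho_*$ and that $\beta^2$ can be made arbitrarily close to $\rho_*$.

#### Step 1: A function that reveals one coordinate at a time

The following is a version of the construction in [12] with strict margins.

**Lemma 2.** *Let $s=(\beta,\dots,\beta^n)$. There are $\varepsilon\in(0,1/4]$ independent of $n$, $\delta\in(0,\varepsilon\beta^n]$, and a smooth $h:\mathbb R^n\to\mathbb R$ with the following properties.*

*(a) $h(0)=0$, $\|\nabla h\|\le G$, and $0\preceq\nabla^2h\preceq\ell I$.*

*(b) For $1\le k\le n$, on the set where $|y_j|\le2\delta$ for all $j\ge k$, the value $h(y)$ depends only on $y_1,\dots,y_k$.*

*(c) $\nabla h(y)=s$ whenever $\|y+s\|\le\varepsilon\beta^n$.*

*Proof.* Define
$$\gamma_-=\frac{c(c-1)}{\ell(1-\beta^2)},\qquad\gamma_+=\Big(1+\frac1\ell\Big)\Big(c-\frac1{1-\beta^2}\Big).$$
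Since $\ell(1-\beta^2)(\gamma_+-\gamma_-)=c\big((c-1)^2-c^2\beta^2\big)>0$, we can fix $\gamma\in(\gamma_-,\gamma_+)$. Set $\varepsilon=\min\{1/4,(\gamma_+-\gamma)/(2G)\}$.

Let $s_k=(\beta,\dots,\beta^{k-1},c\beta^k,0,\dots,0)$ for $k\le n$, and let $s_{n+1}=s$. All these vectors have norm at most $G$. For $k\le n+1$, put
$$P_k(z)=\max_{j\le k}\big(\langle s_j,z\rangle+\gamma\beta^{2j}\big),\qquad h_k(y)=\min_z\Big(P_k(z)+\frac\ell2\|y-z\|^2\Big).$$
The Moreau envelope $h_k$ is convex and has an $\ell$-Lipschitz gradient. Its minimizing $z$ is characterized by $\ell(y-z)\in\partial P_k(z)$. This vector equals $\nabla h_k(y)$ and lies in the convex hull of $s_1,\dots,s_k$. For $k\le n$, the function $h_k$ depends only on $y_1,\dots,y_k$.

Suppose that $k\le n$ and $|y_j|\le3\delta$ for all $j\ge k$. Let $z=y-\nabla h_k(y)/\ell$. For $j>k$, the vector $s_j-s_k$ vanishes before coordinate $k$, equals $-(c-1)\beta^k$ there, and has entries of size at most $c$. The vector $\nabla h_k(y)$ is at most $c\beta^k$ in coordinate $k$ and vanishes afterwards. Hence
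$$\begin{aligned}\langle s_j-s_k,z\rangle+\gamma(\beta^{2j}-\beta^{2k})&\le3cn\delta+\frac{c(c-1)}{\ell}\beta^{2k}-\gamma(1-\beta^2)\beta^{2k}\\&\le3cn\delta-(\gamma-\gamma_-)(1-\beta^2)\beta^{2n}.\end{aligned}$$
Choose $\delta\le\varepsilon\beta^n$ so that this is negative. Then $P_{n+1}(z)=P_k(z)$. Since $P_{n+1}\ge P_k$ everywhere, $h_{n+1}(y)=h_k(y)$.

Next, suppose that $\|y+s\|\le2\varepsilon\beta^n$, and put $z=y-s/\ell$. For $k\le n$, we have $\|s_k-s\|\le G\beta^k$ and $\langle s_k-s,s\rangle\ge\big(c-\frac1{1-\beta^2}\big)\beta^{2k}$. Therefore
$$\langle s_k-s,z\rangle+\gamma(\beta^{2k}-\beta^{2n+2})\le(2\varepsilon G-\gamma_++\gamma)\beta^{2k}\le0 .$$
Thus $s\in\partial P_{n+1}(z)$, and so $\nabla h_{n+1}(y)=s$.

To obtain $h$, convolve $h_{n+1}$ with a smooth probability density supported in the ball of radius $\delta$, and subtract the value at 0. ∎

#### Step 2: Splitting the function among the users

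Let $D=nD_0$, where $D_0$ is chosen in Step 4. Let $v_1,\dots,v_n$ be independent random sign vectors of unit norm, supported on disjoint blocks of $D_0$ coordinates. Put $V=[v_1,\dots,v_n]$ and $h_V(x)=h(V^{\mathsf T}x)$. By (9), we can choose $B\ge2G$, independent of $n$ and $D$, such that
$$\mu I\preceq\mu'\,\nabla^2\Big(\tfrac12\|x\|^2+\chi h_V\Big)\preceq LI.\tag{13}$$

Let $x_V=-Vs$. We call the open ball of radius $\varepsilon\beta^n$ around $x_V$ the *inner ball*. It lies in $\|x\|\le B$. By Lemma 2(c), the function $\frac12\|x\|^2+\chi h_V$ equals $\frac12\|x-x_V\|^2$ plus a constant on this ball.

Using a partition of unity, write $\chi=\sum_{\nu=1}^M\phi_\nu$, where each $\phi_\nu$ is smooth and has a support of diameter at most $\delta$ inside $\|x\|<2B$. We call these supports *cells*. Let $\mathcal H_\nu$ be the finite set of functions $\phi_\nu h_V$ obtained as $V$ varies. The *secret* of cell $\nu$ is the standard basis vector $e_\nu(V)\in\mathbb Z^{\mathcal H_\nu}$ that marks the actual function $\phi_\nu h_V$.

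For $i<U$ and each $\nu$, draw a *share* $Z_{i\nu}\in\mathbb Z^{\mathcal H_\nu}$ with probability proportional to $\exp(-\|Z_{i\nu}\|_1/M)$. These shares are independent of each other and of $V$. Put
$$Z_{U\nu}=e_\nu(V)-\sum_{i<U}Z_{i\nu},\qquad\Psi_i=\frac1{p_i}\sum_\nu\sum_{\psi\in\mathcal H_\nu}Z_{i\nu}(\psi)\,\psi .$$
Then $\sum_ip_i\Psi_i=\chi h_V$. Near a point $x$, the function $\Psi_i$ is determined by the shares of user $i$ in the cells that contain $x$.

The shares have the following *hiding property*. For any proper subset of the users, the probability that their shares in a cell take given values changes by a factor of at most $e^{2/M}$ when the secret changes. If user $U$ is outside the subset, the probability does not change. Otherwise, shift the share of one missing user by the difference of the two secrets, which has $\ell_1$ norm at most 2.

Let $b_V$ be a smooth function that equals 1 on the inner ball and is supported within distance $\beta^n/2$ of $x_V$. Define
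$$H_i=(1-b_V)\Psi_i+b_V\chi h_V .$$
Then $\sum_ip_iH_i=\chi h_V$, every $H_i$ is supported in $\|x\|<2B$, and $H_i=h_V$ on the inner ball.

Finally, choose a bound on the entries of all shares with $i<U$ that holds with probability at least $1/2$, and condition on it. Under this *truncated law*, only finitely many functions $H_i$ can occur.

#### Step 3: Nesting the copies

Draw independent copies $(V_j,H^{(j)}_1,\dots,H^{(j)}_U)$, for $j=0,\dots,T$, from the truncated law. For a small $\sigma>0$, put
$$r=\frac{\varepsilon\beta^n}{2B},\qquad\sigma_j=\sigma r^j,\qquad o_0=0,\qquad o_{j+1}=o_j+\sigma_jx_{V_j},$$
and define
$$F_i(g)=\frac{\mu'}2\|g\|^2+\mu'\sum_{j=0}^T\sigma_j^2\,H_i^{(j)}\Big(\frac{g-o_j}{\sigma_j}\Big).$$

Let $\mathcal B_j$ be the open ball of radius $2B\sigma_j$ around $o_j$. Term $j$ of the sum is supported in $\mathcal B_j$, and $\mathcal B_{j+1}$ is its rescaled inner ball. By induction, the quadratic and the terms before $j$ add up to $\frac{\mu'}2\|g-o_j\|^2$ plus a constant on $\mathcal B_j$. Hence, near each point of $\mathcal B_j\setminus\mathcal B_{j+1}$,
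$$F_i(g)=\mu'\sigma_j^2\Big(\tfrac12\|x\|^2+H_i^{(j)}(x)\Big)+\text{const},\qquad x=\frac{g-o_j}{\sigma_j},\tag{14}$$
where the constant depends only on the earlier copies. Outside $\mathcal B_0$ and inside $\mathcal B_{T+1}$, all $F_i$ equal a common quadratic with Hessian $\mu'I$.

By (13) and (14), $F$ satisfies (1), and $g^*=o_{T+1}$. Outside $\mathcal B_0$, condition (2) holds because $\nabla F_i=\nabla F$. Inside $\mathcal B_0$, equation (14) and the finiteness of the truncated law give $\|\nabla F_i\|=O(\sigma)$, uniformly in $T$. Also $F(0)-F(g^*)\le2LB^2\sigma^2$. The task is therefore admissible for a small $\sigma$ that does not depend on $T$.

For each $J\le T+1$, the minimizer lies within $B\sigma_J$ of $o_J$. Strong convexity gives
$$F(g)-F(g^*)\ge\tfrac12\mu B^2\sigma^2r^{2J}\qquad\text{for all }g\notin\mathcal B_J.\tag{15}$$

#### Step 4: A scheme advances by one coordinate per epoch

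We regard the output $\hat g_T$ as a query of user 1 in an extra round $T+1$. Divide the rounds into *stages* $j=0,1,\dots$. A stage ends as soon as $n-1$ epochs have ended within it or it has lasted $n^2$ rounds.

A query made after $k-1$ epochs have ended in the current stage has *level* $k$. There is one exception: with local computation, such a query has level $k+1$ if its user is the only pending user. All levels are at most $n$.

In stage $j$, write each query as $x=(g-o_j)/\sigma_j$, and write $V=V_j$. A query of level $k$ is *bad* if $\|x\|<2B$ and $|\langle v_l,x\rangle|>\delta$ for some $l\ge k$. Every point in the support of $b_V$ has $|\langle v_n,x\rangle|\ge\beta^n/2>\delta$, so it is bad at every level. In particular, a query of stage $j$ that is not bad lies outside $\mathcal B_{j+1}$.

**Lemma 3.** *For a sufficiently large $D_0$, independent of $T$, the following holds. Suppose that each received set is drawn from any law that depends only on the round, the allocation, and the pending set. Given that no bad query has occurred before stage $j$, the probability of a bad query in stage $j$ is at most $1/2$.*

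*Proof.* Represent the randomness of the scheme and the channel by seeds that are independent of the task. Fix these seeds and the copies before $j$. As long as no bad query occurs, the earlier stages stay outside $\mathcal B_j$. The conditioning event and the history before stage $j$ are thus determined by what we have fixed, and copy $j$ still has the truncated law.

*An auxiliary run.* Answer the queries of stage $j$ in $\mathcal B_j$ by (14), with $\Psi_i$ in place of $H_i^{(j)}$. This run agrees with the true run up to the choice of the first bad query. We show that it contains a bad query with probability at most $1/4$ under the untruncated law, with the scheme extended arbitrarily to any new inputs. Truncation at most doubles this probability.

*Views.* A stage has at most $UQn^2$ query slots, indexed by round, user, and position. Fix one slot. Its query is chosen by the BS or, with local computation, by the user.

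Let the *view* $\xi$ of this party record the past receptions and all queries of this stage whose answers it knows. For each such query, the view also records the answering user's shares in all cells that contain the query. The view determines the current query and its level $k$.

Every query and reception in a view is determined by the shares recorded for earlier queries in that view. Hence a possible view $\xi$ occurs exactly when the shares listed in it take their listed values. It follows that $\Pr(\xi\mid V)$ is a product over the cells.

*Open cells.* Call a cell *open* if $\xi$ lists all $U$ of its shares. We claim that every open cell contains a recorded query of level less than $k$. It suffices to find one user whose recorded queries all have level less than $k$.

- If the BS chooses the query, take any pending user. Its recorded queries belong to earlier epochs.
- If user $i$ chooses the query and some $i'\ne i$ is pending, take $i'$. Its recorded queries belong to earlier epochs. It was not the only pending user in the preceding epoch, since the local reset rule would then have removed it.
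- If user $i$ chooses the query and is the only pending user, take any other user. In this case only $k-2$ epochs have ended in the stage, and only $i$ can have reached level $k$.

This proves the claim. In particular, no cell is open if $k=1$.

*Comparing likelihoods.* Fix $\xi$. Let $\mathcal G$ be the set of values of $v_{\ge k}=(v_k,\dots,v_n)$ such that $|\langle v_l,x\rangle|\le\delta$ for all $l\ge k$ and all recorded or current queries $x$ with $\|x\|<2B$. By (10), the prior probability of the complement of $\mathcal G$ is at most
$$\eta=2UQn^3e^{-D_0\delta^2/(8B^2)} .$$

Suppose that, under $V$, the current query is bad and no recorded query is bad. Then $v_{\ge k}\notin\mathcal G$. Let $V'=(v_{<k},v'_{\ge k})$ with $v'_{\ge k}\in\mathcal G$.

By the claim, each open cell contains a point whose coordinates of index at least $k-1$ are at most $\delta$ in size, under both $V$ and $V'$. On the whole cell, these coordinates are at most $2\delta$ in size. Lemma 2(b), applied with index $k-1$, shows that $h_V=h_{V'}$ on the cell. Thus every open cell has the same secret under $V$ and $V'$. The hiding property applies to each of the other cells, and so
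$$\Pr(\xi\mid V)\le e^2\Pr(\xi\mid V').$$
Averaging over $v'_{\ge k}\in\mathcal G$ gives $\Pr(\xi\mid V)\le\frac{e^2}{1-\eta}\Pr(\xi\mid v_{<k})$.

For each $v_{<k}$, the values of $v_{\ge k}$ under consideration have prior probability at most $\eta$. Hence the probability that the view is $\xi$ and this slot holds the first bad query is at most $\frac{e^2\eta}{1-\eta}\Pr(\xi)$. Summing over views and slots gives $UQn^2e^2\eta/(1-\eta)$, which is at most $1/4$ for large $D_0$. ∎

#### Step 5: Accounting for adaptive allocation

Let $E$ be the event that no query, including the output, is bad. Let $J$ be the number of stages that start by round $T+1$. A completed stage lasts at least $n-1$ rounds, and it contains either $n-1$ epoch ends or $n^2$ rounds. Since $N_T\le T$,
$$J\le1+\frac T{n-1},\qquad nJ\le n+\frac{nN_T}{n-1}+\frac Tn\le n+N_T+\frac{2T}{n-1}.\tag{16}$$
On $E$, the output lies outside $\mathcal B_J$, so (15) applies.

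The allocations may depend on the data, so $E$ and $N_T$ need not be independent. We handle this by a change of measure. In round $t\le T$, with allocation $a$ and pending set $\mathcal S$, consider the tilted channel
$$\tilde\pi(\mathcal C)\ \propto\ \pi_a(\mathcal C)\,\rho_*^{\mathbf 1\{\mathcal S\subseteq\mathcal C\}}\,W_{T-t}(\mathcal S').$$
By (4), its normalizing constant is at least $W_{T-t+1}(\mathcal S)$. The product over rounds telescopes, so the likelihood ratio of the tilted run to the true run is at most $\rho_*^{N_T}/W_T(\mathcal S_0)$. Lemma 3 applies to the tilted channel. With the first bound in (16), it gives
$$\mathbb E\big(\rho_*^{N_T}\mathbf 1_E\big)\ge W_T(\mathcal S_0)\,\widetilde{\Pr}(E)\ge W_T(\mathcal S_0)\,2^{-1-T/(n-1)}.\tag{17}$$

Finally, $r^{2J}=\big(\frac{\varepsilon}{2B}\big)^{2J}\beta^{2nJ}$ and $\beta^{2N_T}\ge(\beta^2/\rho_*)^T\rho_*^{N_T}$. Combining (15)–(17), we obtain
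$$\mathbb E\big(F(\hat g_T)-F(g^*)\big)\ge C\left[\frac{\beta^2}{\rho_*}\Big(\frac{\varepsilon^2\beta^4}{8B^2}\Big)^{1/(n-1)}\right]^TW_T(\mathcal S_0),$$
where $C>0$ does not depend on $T$, $\mathcal S_0$, or the scheme. The expectation includes the random task, so some fixed admissible task satisfies the same bound.

First choose $\mu'$, $L'$, and $\beta$ so that $\beta^2/\rho_*>\lambda$. Since $\varepsilon$ and $B$ do not depend on $n$, the bracket exceeds $\lambda$ for large $n$. This proves (12). ∎
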